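# Worst-case conservatism of Krasovskii $\mathbb L^2$ gain conditions for coupled differential-difference systems with delayed derivatives at the output

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feng, Nguang and Seuret proposed linear matrix inequalities (LMIs) that bound the $\mathbb L^2$ gain of a coupled differential-difference system with two delays $r_1<r_2$, square integrable kernels, and delayed derivatives at the output. We determine how far this bound can be improved by the choice of basis functions. For an exponentially stable system, its infimum over all bases is the larger of the true gain and the value of one small LMI that contains no basis. For retarded systems, the worst ratio of this infimum to the true gain is exactly $\sqrt2$ if $r_2=2r_1$. For every other pair of delays the ratio lies in $(1.229,\,1.25]$, and for incommensurate delays it is at most $3(\sqrt2-1)<1.2427$. Outside the retarded class there is no finite bound. For incommensurate delays the ratio equals Paulsen's constant $\alpha(\ell_\infty^3)$ from operator space theory, so both classical bounds $\sqrt{3/2}\le\alpha(\ell_\infty^3)\le\sqrt2$ are improved. The same method gives $\alpha(\ell_\infty^N)\le N/\sqrt{2N-1}$, which is asymptotically sharp.

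## 1. Introduction

Coupled differential-difference systems (CDDSs) give a common description of retarded and neutral delay systems, and they can be analyzed by Liapunov-Krasovskii functionals (Gu & Liu, 2009). Projecting the delayed signal onto finitely many functions turns the search for a functional into a semidefinite program. Legendre polynomials were used for this purpose in Seuret & Gouaisbaut (2015) and Seuret *et al.* (2015). The method of Feng *et al.* (2017) admits any basis whose span is closed under differentiation. It covers two delays and arbitrary $\mathbb L^2$ kernels, and the output may contain $\dot y(t-r_1)$ and $\dot y(t-r_2)$ as well as a direct feedthrough.

Existing converse results suggest that the conservatism of such conditions vanishes as the basis grows. See Peet & Bliman (2011) for polynomial functionals, and Bajodek *et al.* (2022) for the necessity of Legendre stability conditions with one discrete delay. In robust control, however, scaled small gain conditions are known to be inexact in general (Packard & Doyle, 1993), because they also cover time-varying perturbations (Shamma, 1994).

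In this paper we show that the gain condition of Feng *et al.* (2017) contains a scaled small gain condition that no basis affects. For stable systems, we prove that this is the only conservatism left when the basis is optimized (Theorem 1). We then measure it on retarded systems (Theorem 3). For every pair of delays there is an explicit system whose gain is overestimated by more than $22.9\%$ with every basis. Unless $r_2=2r_1$, the optimized bound never exceeds the gain of a stable retarded system by more than $25\%$. If $r_2=2r_1$, the sharp factor is $\sqrt2$.

These estimates concern a constant of independent interest. Let $\alpha_N=\alpha(\ell_\infty^N)$ be the supremum of the ratio of completely bounded norm to norm over matrix valued linear maps on $\ell_\infty^N$. The best earlier bounds that we know of are
$$\sqrt{N/2}\le\alpha_N\le\sqrt{N-1};$$
see Paulsen (1992, 1996) and Pisier (2003, Chapter 3). Theorem 2 shows that the lower bound is asymptotically correct but is not attained for $N=3$. It narrows the range of $\alpha_3$ from about $[1.2247,\,1.4142]$ to $(1.229,\,1.2427)$. We do not determine $\alpha_3$ exactly.

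Our lower bound uses unitaries that commute up to a phase. This idea comes from Gerhold & Shalit (2019), who applied it to the universal commuting dilation constant. That constant is different from $\alpha_N$ (see their Remark 1.2), and upper bounds on it were recently improved by Thompson (2026). For scalar coefficients our extremal problem becomes the Sidon constant of a three-point set, which was computed by Neuwirth (2008).

### Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\|\cdot\|$ is the operator norm of a matrix or the $\mathbb L^2$ norm of a function. We put $|y|_X^2=y^*Xy$ and $\|Y\|_X^2=\int Y^*XY$. Real quadratic forms are extended to complex vectors as Hermitian forms. The Sobolev space of functions with a derivative in $\mathbb L^2$ is $\mathbb H^1$, and $\inf\emptyset=\infty$. A label such as (F48) refers to equation (48) of Feng *et al.* (2017).

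## 2. Preliminaries and problem formulation

Let $0=r_0<r_1<r_2$, and consider the real system
$$
\begin{aligned}
\dot x(t)&=A_1x(t)+A_2y(t-r_1)+A_3y(t-r_2)+\int_{-r_2}^0\widetilde A(\tau)y(t+\tau)\,d\tau+D_1w(t),\\
y(t)&=A_6x(t)+A_7y(t-r_1)+A_8y(t-r_2),\\
z(t)&=C_1x(t)+C_2y(t-r_1)+C_3y(t-r_2)+\int_{-r_2}^0\widetilde C(\tau)y(t+\tau)\,d\tau\\
&\qquad+C_6\dot y(t-r_1)+C_7\dot y(t-r_2)+D_2w(t),
\end{aligned}\tag{1}
$$
with $y(t)\in\mathbb R^\nu$ and square integrable kernels. We call (1) *retarded* if $A_7=A_8=0$.

We call (1) *stable* if, for $w=0$, the quantity $|x(t)|+\|y(t+\cdot)\|_{\mathbb H^1(-r_2,0)}$ decays exponentially from every initial state with an $\mathbb H^1$ history that satisfies the second equation at $t=0$. For retarded systems this is the usual exponential stability. A stable system has no characteristic root on the imaginary axis. Its gain is
$$\gamma_*=\sup_{\omega\in\mathbb R}\|G(\mathrm i\omega)\|,$$
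where $G$ is the transfer function from $w$ to $z$.

We now recall Theorem 1 of Feng *et al.* (2017), for the $\mathbb L^2$ gain supply rate and the least squares coefficients (F13). For $i=1,2$, let $I_i=[-r_i,-r_{i-1}]$ and $h_i=r_i-r_{i-1}$. A choice of bases fixes three finite-dimensional spaces of functions on $I_i$:

- a space $\mathcal V_i$ that is closed under differentiation;
- a space $\Phi_i$ whose derivatives lie in $\mathcal V_i$;
- a space $\mathcal W_i\supseteq\mathcal V_i$ that contains the entries of $\widetilde A$ and $\widetilde C$ on $I_i$.

The functional is
$$
v=\eta^\top P\eta+\sum_{i=1}^2\int_{I_i}\Big(|y(t+\tau)|^2_{Q_i+(\tau+r_i)R_i}+|\dot y(t+\tau)|^2_{S_i+(\tau+r_i)U_i}\Big)d\tau. \tag{2}
$$
Here $\eta$ collects $x(t)$, $y(t-r_1)$, $y(t-r_2)$, and the moments of $y(t+\cdot)$ against bases of $\mathcal V_1$ and $\mathcal V_2$.

We write the LMIs as quadratic forms in the free variable
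$$\vartheta=(x,y_1,y_2,Y,w,p_1,p_2),\qquad Y_i:=Y|_{I_i}\in\mathcal W_i^\nu,$$
in which $y_i$, $p_i$ and $Y$ stand for $y(t-r_i)$, $\dot y(t-r_i)$ and $y(t+\cdot)$. Let $\dot x$, $y_0$ and $z$ denote the three right-hand sides of (1) after these substitutions. Put
$$
p_0=A_6\dot x+A_7p_1+A_8p_2,\qquad
\ell_i(f)=f(-r_{i-1})y_{i-1}-f(-r_i)y_i-\int_{I_i}f'Y. \tag{3}
$$
With $f$ running through the basis of $\mathcal V_i$ for $i=1,2$, put
$$\eta=\Big(x,y_1,y_2,\big(\textstyle\int_{I_i}fY\big)_{i,f}\Big),\qquad \dot\eta=\Big(\dot x,p_1,p_2,\big(\ell_i(f)\big)_{i,f}\Big).$$
Finally, define $Z_i\in\Phi_i^\nu$ by $\int_{I_i}\phi Z_i=\ell_i(\phi)$ for all $\phi\in\Phi_i$. It depends only on $\eta$.

The conditions ask for a symmetric $P$ and for $Q_i,R_i,S_i,U_i\succeq0$ such that
$$
\begin{aligned}
2\eta^\top P\dot\eta&+\sum_{i=1}^2\Big(|y_{i-1}|^2_{Q_i+h_iR_i}-|y_i|^2_{Q_i}-\|Y_i\|^2_{R_i}\Big)\\
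&+\sum_{i=1}^2\Big(|p_{i-1}|^2_{S_i+h_iU_i}-|p_i|^2_{S_i}-\|Z_i\|^2_{U_i}\Big)+\gamma^{-1}|z|^2-\gamma|w|^2<0
\end{aligned}\tag{4}
$$
for all $\vartheta\ne0$, and
$$
\eta^\top P\eta+\sum_{i=1}^2\|Z_i\|^2_{S_i}+\mathcal N(\eta)>0 \tag{5}
$$
for all $\eta\neq0$. The form $\mathcal N\ge0$ collects the terms of (F46) in $Q_i$ and $U_i$. We use only that it vanishes when $Q_i=U_i=0$.

**Remark 1.** These are the conditions (F46)–(F48). The vector (F20) describes $Y_i$ by its moments against $\mathcal V_i$ and against the approximation errors, which span the orthogonal complement of $\mathcal V_i$ in $\mathcal W_i$. The two $R_i$ blocks for these moments in (F50) therefore add up to $\|Y_i\|^2_{R_i}$. The blocks formed from (F51) are the terms in $Z_i$. Taking only $p_1\ne0$ in (4) gives $S_1\succ0$, so (4) and (F48) are equivalent by a Schur complement.

**Definition 1.** The number $\gamma_{\rm LMI}$ is the infimum of all $\gamma>0$ for which (4)–(5) are feasible for some choice of bases. The number $\gamma_\infty$ is the infimum of all $\gamma>0$ for which some $X_1,X_2\succeq0$ make the form
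$$
\begin{aligned}
H(w,p_1,p_2)={}&|A_6D_1w+A_7p_1+A_8p_2|^2_{X_1+X_2}-|p_1|^2_{X_1}-|p_2|^2_{X_2}\\
&+\gamma^{-1}|D_2w+C_6p_1+C_7p_2|^2-\gamma|w|^2
\end{aligned}\tag{6}
$$
negative definite.

The problem is to compare $\gamma_{\rm LMI}$ with $\gamma_*$.

## 3. Mathematical preliminaries

Let $K=(K_0,\dots,K_{N-1})$ be complex matrices of a common size, and let $r=(r_0,\dots,r_{N-1})$ be distinct real numbers. Define
$$
\|K\|_r=\sup_{\omega\in\mathbb R}\Big\|\sum_je^{-\mathrm i\omega r_j}K_j\Big\|,\qquad
\|K\|_{\mathbb T}=\max_{|z_j|=1}\Big\|\sum_jz_jK_j\Big\|,\qquad
\|K\|_{\rm cb}=\sup_{T_j}\Big\|\sum_jK_j\otimes T_j\Big\|.
$$
The $T_j$ range over unitary matrices of any common size. Allowing square contractions gives the same supremum, since these are convex combinations of unitaries. The last two quantities are the norm and the completely bounded norm of the map $e_j\mapsto K_j$ on $\ell_\infty^N$.

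Clearly $\|K\|_r\le\|K\|_{\mathbb T}\le\|K\|_{\rm cb}$. Taking suprema over nonzero tuples of all sizes, put
$$
\alpha_N=\sup_K\frac{\|K\|_{\rm cb}}{\|K\|_{\mathbb T}},\qquad \kappa(r)=\sup_K\frac{\|K\|_{\rm cb}}{\|K\|_r},\qquad\text{so that}\quad\alpha_N\le\kappa(r). \tag{7}
$$

**Remark 2.** If every $K_j$ is unitary, then $\|K\|_{\rm cb}=N$, because each $K_j\otimes\overline{K_j}$ fixes $\sum_ke_k\otimes e_k$.

Real tuples suffice in (7). Indeed, the matrices $\left[\begin{smallmatrix}\operatorname{Re}K_j&-\operatorname{Im}K_j\\ \operatorname{Im}K_j&\operatorname{Re}K_j\end{smallmatrix}\right]$ are simultaneously unitarily equivalent to $K_j\oplus\overline{K_j}$, and conjugation changes none of the three norms.

We use the Kalman-Yakubovich-Popov lemma in the following form.

**Lemma 1.** *Let $(\mathsf A,\mathsf B)$ be a real stabilizable pair, $\sigma$ a real quadratic form, and $c>0$. Suppose that $\sigma(\eta,u)\le-c(|\eta|^2+|u|^2)$ whenever $\mathrm i\omega\eta=\mathsf A\eta+\mathsf Bu$ with $\omega$ real. Then there is a real symmetric $P$ for which $2\eta^\top P(\mathsf A\eta+\mathsf Bu)+\sigma(\eta,u)$ is negative definite.*

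*Proof.* After a feedback change of the input, $\mathsf A$ is Hurwitz. The hypothesis gives the strict frequency inequality for every real $\omega$, and by uniformity also for $\omega=\infty$. The strict case of Rantzer (1996, Theorem 1), which does not require controllability, gives $P$. □

The next lemma is an instance of the known relation between scalings and operator valued perturbations (Haagerup, 1985; Shamma, 1994). We include a proof for the form needed here.

**Lemma 2.** *Let (1) be retarded, and put*
$$B=A_6D_1,\qquad K=(D_2,\ C_6B,\ C_7B). \tag{8}$$
*Then $\gamma_\infty=\|K\|_{\rm cb}$.*

*Proof.* Suppose $H\le0$. Take a complex matrix $W$ and unitaries $T_j$, and sum (6) over the columns of $(WT_0,BWT_1,BWT_2)$. The terms in $X_1,X_2$ cancel, leaving $\|\sum_jK_jWT_j\|_F\le\gamma\|W\|_F$. The map $W\mapsto\sum_jK_jWT_j$ has norm $\|\sum_jK_j\otimes T_j^\top\|$, so $\|K\|_{\rm cb}\le\gamma$.

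Conversely, suppose that no $X_1,X_2\succeq0$ make $H$ negative definite at the level $\gamma$. Separate the convex set of these forms from the open cone of negative definite forms. This gives a nonzero positive semidefinite matrix whose trace pairing with each $H$ is nonnegative. Factoring it, we obtain matrices $W,P_1,P_2$, not all zero, such that
$$
\sum_{j=1}^2\operatorname{tr}X_j\big(BWW^\top B^\top-P_jP_j^\top\big)+\gamma^{-1}\|D_2W+C_6P_1+C_7P_2\|_F^2-\gamma\|W\|_F^2\ge0
$$
for all $X_1,X_2\succeq0$. Letting $X_j$ grow gives $P_jP_j^\top\preceq BWW^\top B^\top$. Hence $P_j=BWT_j$ for square contractions $T_j$, and in particular $W\neq0$. Taking $X_1=X_2=0$ now gives $\|K\|_{\rm cb}\ge\gamma$. □

### 3.1. An inequality from induced forests

Let $\mathcal A$ and $\mathcal B$ be finite sets of real numbers, regarded as the two separate vertex classes of a bipartite graph. Join $t\in\mathcal A$ to $s\in\mathcal B$ by an edge of *type $j$* whenever $s=t+r_j$. All such edges must be included.

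The following inequality rests on the familiar fact that phases on the edges of a tree can be removed by a gauge transformation.

**Lemma 3.** *Suppose that this graph has no cycle. Given real weights $a=(a_t)_{t\in\mathcal A}$ and $b=(b_s)_{s\in\mathcal B}$, let $c_j$ be the sum of $a_tb_s$ over the edges of type $j$. Then, for all unitaries $T_j$,*
$$
\Big\|\sum_jc_jK_j\otimes T_j\Big\|\le|a|\,|b|\,\|K\|_r. \tag{9}
$$

*Proof.* Choose a root in each component and move outward from it. Since there is no cycle, this assigns unitaries $F_t$ ($t\in\mathcal A$) and $\widetilde F_s$ ($s\in\mathcal B$) with $\widetilde F_s^*F_t=T_j$ on every edge of type $j$. Define
$$
F(\omega)=I\otimes\sum_ta_te^{-\mathrm i\omega t}F_t,\qquad
\widetilde F(\omega)=I\otimes\sum_sb_se^{-\mathrm i\omega s}\widetilde F_s,\qquad
\widehat K(\omega)=\sum_je^{-\mathrm i\omega r_j}K_j\otimes I.
$$
Let $\mathbb M$ be the limit of the average over $\omega\in[-L,L]$ as $L\to\infty$. Then $\mathbb M e^{\mathrm i\omega\lambda}$ equals $1$ for $\lambda=0$ and $0$ otherwise. Therefore
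$$
\mathbb M(F^*F)=|a|^2I,\qquad \mathbb M(\widetilde F^*\widetilde F)=|b|^2I,\qquad \mathbb M(\widetilde F^*\widehat KF)=\sum_jc_jK_j\otimes T_j.
$$
For unit vectors $\xi$ and $\chi$, the Cauchy-Schwarz inequality gives
$$|\mathbb M(\chi^*\widetilde F^*\widehat KF\xi)|\le\|K\|_r\,\mathbb M\big(|\widetilde F\chi|\,|F\xi|\big)\le\|K\|_r|a||b|.\qquad\square$$

**Corollary 1.** *Let $N=3$ and let $(i,j,k)$ be a permutation of $(0,1,2)$. Put $\Delta=r_j-r_i$ and $\rho=r_k-r_i$, and let $E_l=K_l\otimes T_l$ with $T_l$ unitary.*

*(a) If $\rho\notin\Delta\mathbb Z$, then $\|E_0+E_1+E_2\|\le\sqrt2\,\|K\|_r$.*

*(b) If $2\rho\notin\Delta\mathbb Z$, then for every $\beta\ge0$,*
$$\|E_i+E_j+2\beta E_k\|\le(1+\beta^2)\|K\|_r. \tag{10}$$

*Proof.* After translating the second vertex class by $-r_i$, edges of types $i,j,k$ correspond to the steps $0,\Delta,\rho$. Let $\Lambda=\{\Delta,2\Delta,\dots,M\Delta\}$.

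(a) Take $\mathcal A=\Lambda$ and $\mathcal B=\Lambda\cup(\Lambda+\rho)$. The two copies of $\Lambda$ form a path, and each point of $\Lambda+\rho$ is a leaf. With all weights equal to one, $(c_i,c_j,c_k)=(M,M-1,M)$ and $|a||b|=\sqrt2M$. Divide (9) by $M$ and let $M\to\infty$.

(b) Take $\mathcal A=\Lambda\cup(\Lambda-\rho)$ and $\mathcal B=\Lambda\cup(\Lambda+\rho)$. The numbers $0,\rho,-\rho$ are distinct modulo $\Delta$. Hence the steps $0$ and $\Delta$ give no edge at a point of $\Lambda-\rho$ or $\Lambda+\rho$. The graph is thus a path on $2M$ vertices, with one leaf attached to each vertex by an edge of type $k$.

Give weight $1$ to the path and weight $\beta$ to the leaves. Then $(c_i,c_j,c_k)=(M,M-1,2\beta M)$ and $|a||b|=(1+\beta^2)M$. Again let $M\to\infty$. □

**Corollary 2.** *If the differences $r_i-r_j$, $i\ne j$, are all distinct, then $\kappa(r)\le N/\sqrt{2N-1}$.*

*Proof.* Take $\mathcal A=\{0\}\cup\{r_i-r_j:i\ne j\}$ and $\mathcal B=\{r_0,\dots,r_{N-1}\}$. The vertex $0\in\mathcal A$ is joined to each $r_j$ by an edge of type $j$. By hypothesis, $r_i-r_j$ is joined only to $r_i$, by an edge of type $j$. So the graph is a tree.

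Give $0\in\mathcal A$ the weight $N$, and all other vertices the weight $1$. Then $c_j=2N-1$, $|a|^2=N(2N-1)$ and $|b|^2=N$. Apply (9). □

### 3.2. Three unitaries with a small norm

The proof of the next lemma uses the Chambers relation for magnetic lattice operators (Chambers, 1965), which we derive in the case needed.

**Lemma 4.** *Let $\zeta=e^{14\pi\mathrm i/15}$. On $\mathbb C^{15}$, with indices taken modulo $15$, define*
$$K_0=I,\qquad K_1e_k=\zeta^ke_k,\qquad K_2e_k=e_{k-1}. \tag{11}$$
*Then $\|K\|_{\rm cb}=3$ and $\|K\|_{\mathbb T}^2<5.9585$.*

*Proof.* The first claim follows from Remark 2. For $|z_1|=|z_2|=1$, put
$$D(z)=I+z_1K_1+z_2K_2,\qquad \chi(\lambda,z)=\det\big(\lambda I-D(z)^*D(z)\big).$$
Since $K_2K_1=\zeta K_1K_2$, multiplying either $z_1$ or $z_2$ by $\zeta$ changes $D(z)$ by a unitary similarity. The coefficient of $\lambda^{15-k}$ in $\chi$ is a Laurent polynomial whose exponents in $z_1$ and $z_2$ lie between $-k$ and $k$. As $\zeta$ is a primitive fifteenth root of unity, this coefficient is constant when $k<15$.

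The remaining coefficient is $-|\det D(z)|^2$, and $\det D(z)=1+z_1^{15}+z_2^{15}$. At $z^\circ=(-1,1)$ this determinant equals $1$, and its modulus never exceeds $3$. Hence, for real $\lambda$,
$$\chi(\lambda,z)\ge\chi(\lambda,z^\circ)-8. \tag{12}$$

Let $s_k=|1-\zeta^k|^2=2-2\cos(14\pi k/15)$. We have $D(z^\circ)e_k=(1-\zeta^k)e_k+e_{k-1}$ and $s_{15}=0$. So $J=D(z^\circ)^*D(z^\circ)$ is tridiagonal in the basis $e_1,\dots,e_{15}$, with $J_{kk}=1+s_k$ and $|J_{k,k+1}|^2=s_k$. For $\lambda_0=5.9585$, the pivots of $\lambda_0I-J$ satisfy
$$d_1=4.9585-s_1,\qquad d_{k+1}=4.9585-s_{k+1}-s_k/d_k. \tag{13}$$

For $d_k>0$, the right-hand side increases with $d_k$ and decreases with $s_k$ and $s_{k+1}$. Rounding each $s_k$ up and each pivot down therefore gives rigorous bounds. Each pivot bound in Table 1 follows from the preceding one by a single use of (13).

| $k$ | $s_k\le$ | $d_k\ge$ | $k$ | $s_k\le$ | $d_k\ge$ | $k$ | $s_k\le$ | $d_k\ge$ |
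|---|---|---|---|---|---|---|---|---|
| 1 | 3.9563 | 1.0022 | 6 | 1.3820 | 1.3706 | 11 | 0.6618 | 1.9808 |
| 2 | 0.1730 | 0.8378 | 7 | 2.2091 | 1.7410 | 12 | 3.6181 | 1.0062 |
| 3 | 3.6181 | 1.1339 | 8 | 2.2091 | 1.4805 | 13 | 0.1730 | 1.1896 |
| 4 | 0.6618 | 1.1058 | 9 | 1.3820 | 2.0843 | 14 | 3.9563 | 0.8567 |
| 5 | 3 | 1.3600 | 10 | 3 | 1.2954 | 15 | 0 | 0.3404 |

Table 1: Bounds on the pivots in (13).

All pivots are positive, and their product exceeds $9.4$. Thus $\lambda_0I-J\succ0$, and $\chi(\lambda,z^\circ)>9.4$ for all $\lambda\ge\lambda_0$. By (12), no $D(z)^*D(z)$ has an eigenvalue in $[\lambda_0,\infty)$. □

## 4. Main results on the conservatism of the gain condition

We first identify the best bound that any choice of bases can give. The difference equation in (1) is allowed to be nontrivial here.

**Theorem 1.** *For every stable system (1),*
$$\gamma_{\rm LMI}=\max(\gamma_*,\gamma_\infty).$$
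*If $\gamma>\max(\gamma_*,\gamma_\infty)$, then (4)–(5) are feasible for all sufficiently large $d$, with $\mathcal V_i$ the polynomials of degree less than $d$ and $\Phi_i$ the polynomials of degree at most $d$.*

*Proof.* **Step 1: the lower bound.** Suppose that (4) holds with $Q_i,R_i,S_i,U_i\succeq0$. By Bessel's inequality, as in (F57)–(F65), the functional (2) satisfies $\dot v\le\gamma|w|^2-\gamma^{-1}|z|^2$ along solutions. Averaging over sinusoidal steady states gives $\gamma\ge\gamma_*$.

Next put $x=0$, $y_1=y_2=0$ and $Y=0$ in (4). Then $\eta$, $y_0$ and $Z_i$ vanish. With $X_1=S_1-S_2-h_2U_2$ and $X_2=S_2$, we obtain
$$|p_0|^2_{S_1+h_1U_1}-|p_1|^2_{X_1}-|p_2|^2_{X_2}+\gamma^{-1}|z|^2-\gamma|w|^2<0 \tag{14}$$
for $(w,p_1,p_2)\ne0$. Taking $w=0$ and $p_2=0$ shows that $X_1\succ0$. Since $X_1+X_2\preceq S_1+h_1U_1$, the form (6) is negative definite. Hence $\gamma\ge\gamma_\infty$.

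**Step 2: choice of the multipliers.** Fix $\gamma>\max(\gamma_*,\gamma_\infty)$. The form (6) is nonincreasing in $\gamma$, so there are $X_1,X_2\succeq0$ that make it negative definite.

If $p=z_1A_7p+z_2A_8p$ with $|z_1|=|z_2|=1$, then $H(0,z_1p,z_2p)\ge0$, and so $p=0$. By compactness, $(I-z_1A_7-z_2A_8)^{-1}$ is bounded on the torus.

A harmonic solution $e^{\mathrm i\omega t}(x,y_0,w)$ of (1) therefore satisfies $|y_0|\le C|x|$ and $|\omega||x|\le C(|x|+|w|)$, with $C$ independent of $\omega$. There is no imaginary characteristic root, so it follows that $|y_0|\le C_0|w|$ for one constant $C_0$ and all real $\omega$. Choose $\varepsilon>0$ with
$$2\varepsilon r_2C_0^2<\gamma-\gamma_*^2/\gamma, \tag{15}$$
and set
$$S_1=X_1+X_2,\qquad S_2=X_2,\qquad R_i=\varepsilon I,\qquad Q_i=U_i=0.$$

Define
$$
\begin{aligned}
\sigma(\vartheta)={}&|p_0|^2_{X_1+X_2}-|p_1|^2_{X_1}-|p_2|^2_{X_2}+\gamma^{-1}|z|^2-\gamma|w|^2\\
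&+\varepsilon\big(h_1|y_0|^2+h_2|y_1|^2-\|Y\|^2\big)+\varepsilon r_2\big(|y_1|^2+|y_2|^2\big).
\end{aligned}\tag{16}
$$
The form $2\eta^\top P\dot\eta+\sigma$ is the left-hand side of (4) plus the last term of (16). This extra nonnegative term will give (5). Note that $\sigma$ is defined for all $Y\in\mathbb L^2$ and does not depend on the bases.

**Step 3: a frequency inequality.** Use the polynomial spaces in the statement, and let $\mathcal W_i$ be spanned by $\mathcal V_i$ and the kernel entries. Let $|\vartheta|$ be the Hilbert norm in which $Y$ is measured in $\mathbb L^2$. We claim that, for all large $d$,
$$\sigma(\vartheta)\le-|\vartheta|^2/d\qquad\text{whenever }\dot\eta=\mathrm i\omega\eta\text{ with }\omega\in\mathbb R. \tag{17}$$
The constraint in (17) reads
$$\dot x=\mathrm i\omega x,\qquad p_i=\mathrm i\omega y_i,\qquad \ell_i(f)=\mathrm i\omega\int_{I_i}fY\quad(i=1,2,\ \deg f<d). \tag{18}$$

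Suppose the claim fails. Along a sequence $d\to\infty$, there are frequencies $\omega_d$ and unit vectors $\vartheta_d$ satisfying (18) with $\sigma(\vartheta_d)>-1/d$. Pass to a subsequence such that $\vartheta_d$ converges weakly to some $\vartheta$, and either $|\omega_d|\to\infty$ or $\omega_d\to\omega\in\mathbb R$.

The finite-dimensional components converge, so $\|Y_d\|^2\to\|Y\|^2+1-|\vartheta|^2$. Every term of (16) other than $-\varepsilon\|Y\|^2$ is weakly continuous. Hence
$$\sigma(\vartheta)\ge\varepsilon(1-|\vartheta|^2)\ge0.$$
In particular $\vartheta\ne0$. We show in both cases that $\sigma(\vartheta)<0$, which is a contradiction.

If $|\omega_d|\to\infty$, divide (18) by $\omega_d$. In the limit $x=0$, $y_1=y_2=0$, and $\int_{I_i}fY=0$ for all polynomials $f$. So $Y=0$, and $\sigma(\vartheta)=H(w,p_1,p_2)<0$.

If $\omega_d\to\omega$, then $\vartheta$ satisfies (18) for all polynomials, and thus for all $f\in C^1(I_i)$. Integration by parts turns the last relation of (18) into
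$$
\int_{I_i}(\mathrm i\omega f+f')\big(Y(\tau)-e^{\mathrm i\omega(\tau+r_{i-1})}y_{i-1}\big)d\tau=-f(-r_i)\big(y_i-e^{-\mathrm i\omega h_i}y_{i-1}\big).
$$
The continuous function $\mathrm i\omega f+f'$ and the number $f(-r_i)$ can be prescribed independently. Therefore $Y(\tau)=e^{\mathrm i\omega\tau}y_0$ and $y_i=e^{-\mathrm i\omega r_i}y_0$.

Thus $\vartheta$ comes from a harmonic solution of (1). It has $p_i=e^{-\mathrm i\omega r_i}p_0$, and $w\ne0$ by stability. By (15),
$$\sigma(\vartheta)=\gamma^{-1}|G(\mathrm i\omega)w|^2-\gamma|w|^2+2\varepsilon r_2|y_0|^2<0.$$
This proves (17).

**Step 4: the derivative condition.** Fix $d$ for which (17) holds. Let $u$ collect $w,p_1,p_2$ and the components of $Y_i$ orthogonal to $\mathcal V_i^\nu$. Then $(\eta,u)$ are linear coordinates for $\vartheta$, and $\dot\eta=\mathsf A\eta+\mathsf Bu$ for some real matrices $\mathsf A,\mathsf B$.

Given a real $\eta$, let $\psi$ be the continuous function that is a polynomial of degree at most $d+1$ on each $I_i$, has the moments listed in $\eta$, and satisfies $\psi(-r_i)=y_i$ for $i=0,1,2$. It exists by a dimension count. Indeed, a polynomial of this degree that vanishes at both ends of $[a,b]$ is $(\tau-a)(b-\tau)g$ with $\deg g<d$, and it is orthogonal to $g$ only if $g=0$.

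Solve (1) from $(x,\psi)$ with $w=0$. Form $\vartheta(t)$ from this solution, taking $Y_i(t)$ to be the orthogonal projection of $y(t+\cdot)|_{I_i}$ onto $\mathcal W_i^\nu$. The projection changes neither the moments nor the kernel integrals. By stability, we obtain a square integrable trajectory of $\dot\eta=\mathsf A\eta+\mathsf Bu$ that starts at the given $\eta$ and tends to zero.

Hence $(\mathsf A,\mathsf B)$ is stabilizable. Lemma 1 and (17) give $P$ with
$$2\eta^\top P\dot\eta+\sigma(\vartheta)<0\qquad(\vartheta\ne0), \tag{19}$$
which implies (4).

**Step 5: the positivity condition.** Let $\eta\ne0$, and integrate (19) along the trajectory of Step 4. This gives
$$\eta^\top P\eta>\int_0^\infty\sigma(\vartheta(t))\,dt.$$
For $i=1,2$, write $\psi_i=\psi|_{I_i}$. Since projection does not increase the norm,
$$
\begin{aligned}
\int_0^\infty\big(|p_{i-1}|^2_{S_i}-|p_i|^2_{S_i}\big)dt&=-\|\psi_i'\|^2_{S_i},\\
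\int_0^\infty\big(h_i|y_{i-1}|^2-\|Y_i\|^2\big)dt&\ge-\int_{I_i}(\tau+r_i)|\psi(\tau)|^2d\tau\ge-r_2\|\psi_i\|^2,\\
\int_0^\infty r_2|y_i|^2dt&\ge r_2\|\psi_i\|^2.
\end{aligned}
$$
Substituting in (16), with $w=0$, gives $\eta^\top P\eta+\sum_i\|\psi_i'\|^2_{S_i}>0$.

Finally, $\psi_i'\in\Phi_i^\nu$, and $\int_{I_i}\phi\psi_i'=\ell_i(\phi)$ for every $\phi\in\Phi_i$. So $\psi_i'=Z_i$, and (5) holds. □

**Remark 3.** For retarded systems, the bound $\gamma\ge\gamma_\infty$ is a property of the functional (2), so sharper integral inequalities cannot remove it. Suppose that (2), with positive semidefinite $Q_i,R_i,S_i,U_i$, satisfies $\dot v\le\gamma|w|^2-\gamma^{-1}|z|^2$ along all solutions.

Take $x(0)=0$, a constant $w$, and a history made of two triangular pulses of width $\delta$ that start at $-r_1$ and $-r_2$ with slopes $p_1$ and $p_2$. The history tends to zero in $\mathbb H^1$ as $\delta\to0$. The inequality at $t=0^+$ then tends to the nonstrict form of (14). This gives $H\le0$, which is all that the first half of the proof of Lemma 2 uses.

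We next estimate the constants in (7).

**Theorem 2.** *For every $N\ge3$,*
$$\sqrt{N/2}\le\alpha_N\le\frac N{\sqrt{2N-1}}.$$
*In particular, $\alpha_N=\sqrt{N/2}+O(N^{-1/2})$. Moreover,*
$$1.229<\alpha_3\le3(\sqrt2-1)<1.2427.$$

*Proof.* The general lower bound is the classical one. Take $N$ anticommuting Hermitian unitaries $K_j$. The matrix $D=\sum_jz_jK_j$ satisfies $D^*D+DD^*=2NI$, so $\|K\|_{\mathbb T}\le\sqrt{2N}$, while $\|K\|_{\rm cb}=N$. The general upper bound follows from (7) and Corollary 2 with $r_j=2^j-1$.

For $N=3$, Lemma 4 gives $\alpha_3>1.229$, since $1.229^2\cdot5.9585<9$.

For the upper bound, let $r=(0,r_1,r_2)$ satisfy
$$\frac{2r_2}{r_1}\notin\mathbb Z,\qquad\frac{2r_2}{r_2-r_1}\notin\mathbb Z. \tag{20}$$
Then $r_2\ne2r_1$, and Corollary 1(b) applies to each of $(0,2,1)$, $(0,1,2)$ and $(1,2,0)$. The three inequalities (10) and the triangle inequality give
$$(2+2\beta)\|E_0+E_1+E_2\|\le3(1+\beta^2)\|K\|_r.$$
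With $\beta=\sqrt2-1$, this yields
$$\alpha_3\le\kappa(r)\le3(\sqrt2-1). \tag{21}$$
□

These constants measure the conservatism of (4)–(5).

**Theorem 3.** *Fix $0<r_1<r_2$, and let $\kappa=\kappa(0,r_1,r_2)$. Every stable retarded system (1) satisfies*
$$\gamma_{\rm LMI}=\max\big(\gamma_*,\|K\|_{\rm cb}\big)\le\kappa\,\gamma_*, \tag{22}$$
*with $K$ given by (8). No smaller constant is valid, even for systems whose state equation has no delay. Furthermore:*

*(a) If $r_2=2r_1$, then $\kappa=\sqrt2$.*

*(b) If $r_2\ne2r_1$, then $1.229<\kappa\le5/4$. If (20) holds, then $\kappa\le3(\sqrt2-1)$.*

*(c) If $r_2/r_1$ is irrational, then $\kappa=\alpha_3$.*

*Proof.* The equality in (22) follows from Theorem 1 and Lemma 2.

For a retarded system, harmonic solutions satisfy $\mathrm i\omega x=D_1w+O(|w|/|\omega|)$. Hence
$$G(\mathrm i\omega)-\sum_{j=0}^2e^{-\mathrm i\omega r_j}K_j\to0\qquad(|\omega|\to\infty).$$
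The sum is almost periodic, so its norm approaches its supremum at arbitrarily large frequencies. Thus $\gamma_*\ge\|K\|_r$, and $\|K\|_{\rm cb}\le\kappa\gamma_*$. As $\kappa\ge1$, this proves (22).

For any real triple $K$, consider
$$\dot x=-x+w,\qquad y=x,\qquad z=K_0(w-x)+K_1\dot y(t-r_1)+K_2\dot y(t-r_2). \tag{23}$$
This system is stable and retarded, and its triple (8) is $K$. Its transfer function is $\frac s{s+1}\sum_je^{-sr_j}K_j$. Therefore
$$\gamma_*=\|K\|_r,\qquad\gamma_{\rm LMI}=\|K\|_{\rm cb}. \tag{24}$$
By Remark 2, the constant in (22) cannot be lowered.

(a) Corollary 1(a) with $(i,j,k)=(0,2,1)$ gives $\kappa\le\sqrt2$. The scalar triple $K=(1,2,-1)$ has $\|K\|_{\rm cb}=4$. It has $\|K\|_r=2\sqrt2$, because $|1+2e^{-\mathrm i\theta}-e^{-2\mathrm i\theta}|^2=4+4\sin^2\theta$.

(b) The lower bound follows from (7) and Theorem 2. Since $2r_1\notin r_2\mathbb Z$, we may apply (10) with $(i,j,k)=(0,2,1)$ and $\beta=1/2$, which gives $\kappa\le5/4$. The last assertion is (21).

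(c) The points $(e^{-\mathrm i\omega r_1},e^{-\mathrm i\omega r_2})$ are dense in the torus, so $\|K\|_r=\|K\|_{\mathbb T}$. □

For commensurate delays, the gain can jump under small changes of the delays. One may therefore prefer to compare with $\gamma_{\rm s}=\max(\gamma_*,\|K\|_{\mathbb T})$, the counterpart of the strong $H_\infty$ norm of Gumussoy & Michiels (2011). A gap remains in this comparison as well.

**Corollary 3.** *For every pair of delays, stable retarded systems satisfy $\gamma_{\rm s}\le\gamma_{\rm LMI}\le\alpha_3\gamma_{\rm s}$, and $\alpha_3$ is the best constant.*

*Proof.* The inequalities follow from (22) and $\|K\|_{\mathbb T}\le\|K\|_{\rm cb}\le\alpha_3\|K\|_{\mathbb T}$. The systems (23) have $\gamma_{\rm s}=\|K\|_{\mathbb T}$, which gives sharpness. □

**Remark 4.** The gap requires all three terms of (8). If one vanishes, Lemma 3 applied to the other two and to a long path gives $\|K\|_{\rm cb}=\|K\|_r$. So a stable retarded system has $\gamma_{\rm LMI}=\gamma_*$ whenever one of $D_2$, $C_6A_6D_1$, $C_7A_6D_1$ is zero.

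## 5. Examples

The values below follow from the preceding results and do not rely on a semidefinite solver.

### 5.1. Retarded systems

Table 2 lists three systems of the form (23). The values follow from (24).

| Triple $K$ | Inputs and outputs | Delays | $\gamma_*$ | $\gamma_{\rm LMI}$ |
|---|---|---|---|---|
| $(1,\,2,\,-1)$ | 1 | $r_2=2r_1$ | $2\sqrt2$ | 4 |
| $\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right],\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right],\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ | 2 | any | $\le\sqrt6$ | 3 |
| Real form of (11) | 30 | any | $<2.4411$ | 3 |

Table 2: True gains and best bounds over all bases.

The first triple is the classical extremal for the Sidon constant of $\{0,1,2\}$; see Neuwirth (2008). The second consists of the Pauli matrices up to unimodular factors.

The example in Section 5.2 of Feng *et al.* (2017) does not show this effect. There $K_0=(0.12,\,0.1)^\top$, $K_1=(0,\,0.03)^\top$ and $K_2=(0.04,\,0)^\top$. These entries are nonnegative, so $\|K\|_{\rm cb}=\|K_0+K_1+K_2\|=\|K\|_r$. Given the stability reported there, (22) shows that $\gamma_{\rm LMI}=\gamma_*$.

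### 5.2. A system with a nontrivial difference equation

Let $x$ and $w$ be scalar, and consider
$$
\dot x=-x+w,\qquad
y(t)=\begin{bmatrix}x(t)\\y^{(1)}(t-r_1)\\y^{(1)}(t-r_2)\end{bmatrix},\qquad
z(t)=\dot y^{(3)}(t-r_1)-\dot y^{(2)}(t-r_2),
$$
where superscripts denote components. The system is stable, and $\gamma_*=0$ because delays commute.

Let $T_1,T_2$ be anticommuting unitaries, and let $W\ne0$ be a row vector. Let $P_0$ be the matrix with rows $W$, $WT_1$, $WT_2$. Then
$$A_6D_1W+A_7P_0T_1+A_8P_0T_2=P_0.$$
Sum (6) over the columns of $(W,P_0T_1,P_0T_2)$. The terms in $X_1,X_2$ cancel, and the output is $W(T_2T_1-T_1T_2)$, of norm $2|W|$. Hence $\gamma_{\rm LMI}\ge\gamma_\infty\ge2$. No bound of the form $\gamma_{\rm LMI}\le C\gamma_*$ therefore holds on the whole class (1).

## 6. Conclusion

For stable systems, optimizing the bases in the $\mathbb L^2$ gain condition of Feng *et al.* (2017) gives exactly $\max(\gamma_*,\gamma_\infty)$, and polynomial bases already approach this value. The small LMI (6) thus gives, in advance, a level below which no basis can go.

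For retarded systems the worst remaining factor is $\sqrt2$ when $r_2=2r_1$. For all other delays it is determined here to within two percent. Its exact value in those cases, including $\alpha_3$, remains open. Removing the factor requires a functional outside the family (2) with semidefinite multipliers, or a different realization of the system.

## References

Bajodek, M., Seuret, A., & Gouaisbaut, F. (2022). On the necessity of sufficient LMI conditions for time-delay systems arising from Legendre approximation. arXiv:2207.08423.

Chambers, W. G. (1965). Linear-network model for magnetic breakdown in two dimensions. *Physical Review*, 140, A135–A143.

Feng, Q., Nguang, S. K., & Seuret, A. (2017). Dissipative analysis of linear coupled differential-difference systems with distributed delays. arXiv:1710.06228.

Gerhold, M., & Shalit, O. M. (2019). Dilations of $q$-commuting unitaries. arXiv:1902.10362.

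Gu, K., & Liu, Y. (2009). Lyapunov-Krasovskii functional for uniform stability of coupled differential-functional equations. *Automatica*, 45, 798–804.

Gumussoy, S., & Michiels, W. (2011). Fixed-order H-infinity control for interconnected systems using delay differential algebraic equations. *SIAM Journal on Control and Optimization*, 49, 2212–2238.

Haagerup, U. (1985). Injectivity and decomposition of completely bounded maps. *Lecture Notes in Mathematics*, 1132, 170–222.

Neuwirth, S. (2008). The maximum modulus of a trigonometric trinomial. *Journal d'Analyse Mathématique*, 104, 371–396. arXiv:math/0703236.

Packard, A., & Doyle, J. (1993). The complex structured singular value. *Automatica*, 29, 71–109.

Paulsen, V. I. (1992). Representations of function algebras, abstract operator spaces, and Banach space geometry. *Journal of Functional Analysis*, 109, 113–129.

Paulsen, V. I. (1996). The maximal operator space of a normed space. *Proceedings of the Edinburgh Mathematical Society*, 39, 309–323.

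Peet, M. M., & Bliman, P.-A. (2011). On the conservatism of the sum-of-squares method for analysis of time-delayed systems. *Automatica*, 47, 2406–2411.

Pisier, G. (2003). *Introduction to Operator Space Theory*. Cambridge University Press.

Rantzer, A. (1996). On the Kalman-Yakubovich-Popov lemma. *Systems & Control Letters*, 28, 7–10.

Seuret, A., & Gouaisbaut, F. (2015). Hierarchy of LMI conditions for the stability analysis of time-delay systems. *Systems & Control Letters*, 81, 1–7.

Seuret, A., Gouaisbaut, F., & Ariba, Y. (2015). Complete quadratic Lyapunov functionals for distributed delay systems. *Automatica*, 62, 168–176.

Shamma, J. S. (1994). Robust stability with time-varying structured uncertainty. *IEEE Transactions on Automatic Control*, 39, 714–724.

Thompson, I. (2026). On the universal commuting dilation constant. arXiv:2606.12506.
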